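\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\supp}{\mathrm{supp}}

\title{A Short Proof of the Effective-Boundary Bound\\ for Nearest Neighbor Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaudhuri and Dasgupta showed that, in any separable metric space, the $k$-nearest neighbor classifier is likely to agree with the Bayes classifier on nearly all points outside an effective boundary. We give a short, self-contained proof of this theorem, with no added assumptions and no loss in the constants. The proof compares the generating function of the vote with that of one explicit worst case. It needs no randomized tie-breaking, no conditional distribution of the neighbors, and no probability inequality other than Markov's.
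\end{abstract}

\section{Introduction}

Consider the task of predicting a label $Y \in \{0,1\}$ from an instance $X$ in a metric space $(\X,\rho)$. Write $\mu$ for the law of $X$, and $\eta(x) = \pr(Y=1 \mid X=x)$. A learner who knew $\eta$ would use the Bayes classifier $g(x) = 1(\eta(x) \geq 1/2)$. The \emph{$k$-NN classifier} $g_{n,k}$ sees only $n$ independent copies of $(X,Y)$, and answers a query by a majority vote of the $k$ that lie closest to it.

Classical results describe the risk of this rule as $n \to \infty$ \cite{CH67,S77}. The main theorem of Chaudhuri and Dasgupta \cite[Theorem~1]{CD14} describes it at finite $n$, for every distribution: with high probability, $g_{n,k}$ and $g$ disagree on a set whose mass is at most slightly more than that of an \emph{effective boundary}. Their consistency theorem and their high-probability margin bound are both deduced from it. Our purpose is to prove this theorem more simply.

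\subsection{Previous work on the bound}

The proof in \cite{CD14} has five steps.
\begin{enumerate}
\item Random priorities are attached to the training points to remove ties, and balls are redefined in the augmented space $\X \times [0,1]$.
\item The sample is regenerated starting from the $(k+1)$st neighbor of the query, which makes the first $k$ neighbors i.i.d.\ in a random augmented ball.
\item Two lemmas carry bounds on the average of $\eta$ from closed balls to augmented balls.
\item An error is traced to one of two bad events: the random ball is too large, or its labels are atypical. These are controlled by the multiplicative Chernoff bound and Hoeffding's inequality, respectively.
\item Markov's inequality converts the bound at a single query into a bound over all queries.
\end{enumerate}

Later treatments have kept this plan. The monograph of Chen and Shah \cite{CS18} uses both the random priorities and the regenerated sample. Step~2 reappears in analyses of interpolating \cite{BHM18} and adaptive \cite{ZL19} neighbor rules. Ryu and Kim \cite{RK22} shorten their version of the argument by assuming that there are no ties. A different line of work \cite{DGW18,GW21} bounds the expected excess risk under smoothness and margin conditions, which the theorem considered here does not assume. We know of no earlier proof of the full theorem that departs from the plan above.

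Three ingredients of our proof are borrowed. Step~5 is taken unchanged from \cite{CD14}. Bounding a tail through a generating function is Chernoff's method \cite{C52}. Splitting an expectation according to which indices are the nearest neighbors is a standard device; see, for instance, Ayano \cite[Appendix~A]{A11}, who uses it for the uniform distribution on a cube. It is closely related to the conditional independence in step~2, which goes back at least to Kaufmann and Reiss \cite{KR92}.

\subsection{Two illustrative examples}

Fix a query $x$ and a ball $A$ around it, of mass somewhat more than $k/n$. Suppose first that $\eta$ equals $1/2+\Delta$ on $A$ and vanishes elsewhere. This case is easy. Given the instances, each neighbor inside $A$ votes correctly with probability $1/2+\Delta$, and each neighbor outside votes incorrectly. The generating function of the vote can be written down at once.

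Now suppose instead that $\eta$ equals $1$ near $x$ and $0$ on a surrounding shell within $A$, but that its average over every ball about $x$ inside $A$ is still at least $1/2+\Delta$. Such averages are all that the theorem assumes. Some of the nearby neighbors are now certain to be wrong, so the two examples cannot be compared voter by voter.

Nevertheless, the second example is no worse than the first. Once the non-neighbors are fixed, each neighbor is free to range over an entire ball about $x$. The generating function of the vote therefore depends on $\eta$ only through its integrals over these balls.

\subsection{Results of this paper}

\begin{itemize}
\item We prove a comparison inequality for products over the $k$ nearest neighbors (Lemma~\ref{lemma:comparison}). It shows that the first example is the worst case for the generating function.
\item A single calculation in that example bounds the error probability at any query outside the effective boundary (Theorem~\ref{thm:pointwise}). The lemma and this calculation replace steps 1--4.
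\item The theorem of Chaudhuri and Dasgupta follows (Theorem~\ref{thm:general}), with the failure probability halved.
\end{itemize}

\section{Definitions and results}

Throughout, $(\X,\rho)$ is a separable metric space, $\mu$ is a Borel probability measure on it, and $\eta:\X\to[0,1]$ is measurable. The training pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ are i.i.d., and $\pr_n$ and $\E_n$ refer to their joint law.

For a query $x$, say that index $i$ \emph{precedes} index $j$ if $\rho(x,X_i) < \rho(x,X_j)$, or if these distances are equal and $i<j$. This is the tie-breaking rule of \cite{CD14}. Let $N = N(x)$ be the set of the first $k$ indices in this order. Then
$$ g_{n,k}(x) \ = \ 1\Big(\sum_{i\in N} Y_i \geq k/2\Big). $$

\subsection{Definitions}

The following notions are those of \cite{CD14}.

\paragraph{Balls of prescribed mass.} Write $B(x,r)$ for the closed ball and $B^o(x,r)$ for the open ball with center $x$ and radius $r$, and let $B(x,\infty)=\X$. For $0\leq p\leq 1$, put
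$$ r_p(x) = \inf\{r \geq 0 \mid \mu(B(x,r)) \geq p\}. $$
The map $r\mapsto\mu(B(x,r))$ is a distribution function and hence right-continuous, so $\mu(B(x,r_p(x)))\geq p$.

\paragraph{Effective interiors and effective boundary.} The support $\supp(\mu)$ consists of the points $x$ with $\mu(B(x,r))>0$ for all $r>0$. The \emph{effective interior} $\X^+_{p,\Delta}$ is the set of $x\in\supp(\mu)$ such that $\eta(x)>1/2$ and
\begin{equation}
\int_{B(x,r)} \eta\,d\mu \ \geq\ \Big(\frac12+\Delta\Big)\,\mu(B(x,r)) \qquad \text{for all } 0\leq r\leq r_p(x).
\label{eq:interior}
\end{equation}
The set $\X^-_{p,\Delta}$ is defined in the same way with $1-\eta$ in place of $\eta$. The \emph{effective boundary} is $\partial_{p,\Delta} = \X\setminus(\X^+_{p,\Delta}\cup\X^-_{p,\Delta})$.

\subsection{The bound on the misclassification error}

\begin{Thm}[Chaudhuri and Dasgupta]
\label{thm:general}
Let $0<\delta<1$, let $k<n$ be positive integers, and set
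$$ p = \frac kn\cdot\frac{1}{1-\sqrt{(4/k)\ln(2/\delta)}}, \qquad
\Delta = \min\left(\frac12,\ \sqrt{\frac1k\ln\frac2\delta}\right). $$
Then the training sample satisfies
$$ \pr_X(g_{n,k}(X)\neq g(X)) \ \leq\ \delta+\mu(\partial_{p,\Delta}) $$
with probability at least $1-\delta$.
\end{Thm}

Here, as in \cite{CD14}, the set $\partial_{p,\Delta}$ is defined only when $p\in[0,1]$. The statement thus presupposes $k>4\ln(2/\delta)$, so that
\begin{equation}
\Delta=\sqrt{\frac1k\ln\frac2\delta}<\frac12 \qquad\text{and}\qquad p=\frac{k}{n(1-2\Delta)}.
\label{eq:parameters}
\end{equation}
The remaining parameter values are covered in Section~\ref{sec:remarks}.

\subsection{A bound at a single query}

We obtain Theorem~\ref{thm:general} by integrating the following estimate over $x$. Both theorems are proved in the appendix.

\begin{Thm}
\label{thm:pointwise}
Let $k<n$ be positive integers, let $0<\Delta<1/2$, and suppose $k/(n(1-2\Delta))\leq p\leq 1$. For every $x\notin\partial_{p,\Delta}$,
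$$ \pr_n(g_{n,k}(x)\neq g(x)) \ \leq\ 2\,(1-4\Delta^2)^{k/2}. $$
\end{Thm}

\appendix
\section*{Appendix: Analysis}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{A comparison inequality}

\begin{Lem}
\label{lemma:comparison}
Fix a query $x$ and positive integers $k<n$. Suppose that measurable functions $f,h:\X\to[0,1]$ satisfy $\int_B f\,d\mu\leq\int_B h\,d\mu$ for every closed ball $B=B(x,r)$, $0\leq r<\infty$. Then
$$ \E_n\prod_{i\in N}f(X_i) \ \leq\ \E_n\prod_{i\in N}h(X_i). $$
\end{Lem}

\begin{proof}
The hypothesis extends to open balls about $x$, since each is either empty or the union of an increasing sequence of closed ones.

Fix a set $S$ of $k$ indices, and fix the points $X_j$ for $j\notin S$. Let $m$ be the index outside $S$ that precedes all the others outside $S$, and let $r=\rho(x,X_m)$. Both are determined by the fixed points. Now $N=S$ if and only if every $i\in S$ precedes $m$. And $i$ precedes $m$ if and only if $X_i\in B_i$, where $B_i=B(x,r)$ for $i<m$ and $B_i=B^o(x,r)$ for $i>m$. Since the training points are independent,
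$$ \E_n\Big[\,1(N=S)\prod_{i\in S}f(X_i)\ \Big|\ (X_j)_{j\notin S}\Big] \ =\ \prod_{i\in S}\int_{B_i}f\,d\mu. $$
The same identity holds for $h$, and each factor on the right is then at least as large. Take expectations and sum over $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pointwise}}

Let $V$ be the number of $i\in N$ with $Y_i=g(x)$. An error at $x$ forces $V\leq k/2$, so it suffices to bound the probability of this event. Exchanging the names of the labels if necessary, we may assume $x\in\X^+_{p,\Delta}$, so that $V=\sum_{i\in N}Y_i$. Put
$$ \gamma=2\Delta, \qquad t=\frac{1-\gamma}{1+\gamma}, \qquad A=B(x,r_p(x)), $$
and define
$$ f=1-(1-t)\,\eta, \qquad h=1-\gamma\,1_A. $$
Note that $(1-t)(1/2+\Delta)=\gamma$. Thus $h$ is what $f$ would be in the first example of the introduction.

If $B$ is a closed ball about $x$, then $B\cap A$ is a closed ball about $x$ of radius at most $r_p(x)$. By (\ref{eq:interior}),
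$$ (1-t)\int_B\eta\,d\mu \ \geq\ (1-t)\int_{B\cap A}\eta\,d\mu \ \geq\ \gamma\,\mu(B\cap A), $$
which says that $\int_B f\,d\mu\leq\int_B h\,d\mu$. Given $X_1,\ldots,X_n$, the set $N$ is fixed, the labels are independent, and $t^{Y_i}$ has mean $f(X_i)$. Lemma~\ref{lemma:comparison} therefore gives
$$ \E_n\,t^V \ =\ \E_n\prod_{i\in N}f(X_i) \ \leq\ \E_n\prod_{i\in N}h(X_i). $$

If all $k$ neighbors lie in $A$, the last product equals $(1-\gamma)^k$. If some neighbor lies outside $A$, then so do all the non-neighbors, and the product equals $\prod_{i=1}^n h(X_i)$. It is always at most the sum of these two expressions, so
\begin{equation}
\E_n\,t^V \ \leq\ (1-\gamma)^k+(1-\gamma\mu(A))^n \ \leq\ (1-\gamma)^k+e^{-\gamma np} \ \leq\ 2(1-\gamma)^k.
\label{eq:moment}
\end{equation}
The final step uses $np\geq k/(1-\gamma)$ and $e^{\gamma/(1-\gamma)}\geq 1+\gamma/(1-\gamma)=1/(1-\gamma)$.

Since $0<t<1$, Markov's inequality yields
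$$ \pr_n(V\leq k/2) \ \leq\ t^{-k/2}\,\E_n\,t^V \ \leq\ 2\Big(\frac{1+\gamma}{1-\gamma}\Big)^{k/2}(1-\gamma)^k \ =\ 2(1-\gamma^2)^{k/2}, $$
as required. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

By (\ref{eq:parameters}) and Theorem~\ref{thm:pointwise}, every $x\notin\partial_{p,\Delta}$ has
$$ \pr_n(g_{n,k}(x)\neq g(x)) \ \leq\ 2e^{-2k\Delta^2} \ =\ \delta^2/2. $$
Let $U=\mu(\{x\notin\partial_{p,\Delta}\mid g_{n,k}(x)\neq g(x)\})$. Fubini's theorem gives $\E_n U\leq\delta^2/2$, and Markov's inequality gives $\pr_n(U>\delta)\leq\delta/2$. Hence, with probability at least $1-\delta/2$,
$$ \pr_X(g_{n,k}(X)\neq g(X)) \ \leq\ U+\mu(\partial_{p,\Delta}) \ \leq\ \delta+\mu(\partial_{p,\Delta}). $$
This proves the theorem. \qed

\subsection{Additional remarks}
\label{sec:remarks}

The proofs above do not depend on these remarks.

\paragraph{Random priorities.} The results also hold when ties are broken by random priorities independent of the data, as in the appendix of \cite{CD14}. Condition on the priorities and renumber the sample in their order.

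\paragraph{A smaller boundary.} Inequality (\ref{eq:moment}) needs only $e^{-\gamma np}\leq(1-\gamma)^k$. Both theorems therefore remain true with the smaller value
$$ p=\frac kn\cdot\frac{1}{2\Delta}\ln\frac{1}{1-2\Delta}. $$

\paragraph{Parameters out of range.} When the formula in Theorem~\ref{thm:general} does not give a number $p\in[0,1]$, the theorem remains true under the convention $r_p(x)=\infty$. If $p>1$, then $A=\X$, no neighbor lies outside $A$, and the second summand in (\ref{eq:moment}) can be omitted. If $k\leq4\ln(2/\delta)$, then $\Delta=1/2$. For $x\notin\partial_{p,\Delta}$, the definition of the effective interiors then forces $\eta$ to equal the constant $g(x)$ almost everywhere, so an error at $x$ has probability zero. In both cases the passage to Theorem~\ref{thm:general} is unchanged.

\end{document}
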